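# ASSESSING STRUCTURAL DIMENSION UNDER THE LINEARITY CONDITION: A SHARP TRANSITION AT $n=p$

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dimension tests based on linear smoothers see only the span of the inverse regression curve. We ask when another test can see more. The null hypothesis is that the structural dimension is at most $k\ge1$. The $p$ predictors satisfy only the linearity condition and a sub-Gaussian bound, and their mean and covariance are unknown. Power is measured at regressions with normal predictors and a fixed link. If the curve spans more than $k$ dimensions, a smoother test is consistent once $n/\sqrt p\to\infty$, for bounded covariances and nonvanishing loadings. Otherwise, for a discrete or noisy response and a sufficiently large sub-Gaussian constant, no test has minimax power above its level when $n<p-C$, with $C$ fixed. Once $n\ge(1+\epsilon)p$, the whole dimension reached by iterating inverse regression can be established, for every covariance. For some binary responses, the dimension that can be established therefore jumps from one to any prescribed number as $n/p$ crosses one.

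*Key words and phrases:* Dimension reduction, inverse regression, linearity condition, minimax testing, unknown covariance.

## 1. Introduction

A regression of $Y$ on $X\in\mathbb R^p$ can be summarized in $k$ dimensions when there is a $p\times k$ matrix $\eta$ such that

$$Y\perp\!\!\!\perp X\mid \eta^TX. \tag{1}$$

The smallest such $k$ is the *structural dimension*. Li (1991) showed that, if $E(X\mid\eta^TX)$ is linear, the span $S_{E(X|Y)}$ of the centered inverse regression curve has dimension at most $k$. Bura (2003) estimated the curve with general linear smoothers. Her aim was a test for dimension that needs neither normal predictors nor a constant conditional variance.

Such a test gives only a lower bound on the structural dimension, and the bound may be poor. For a binary response it never exceeds one. Methods based on second moments, such as that of Cook and Weisberg (1991), find more, but they assume that $\operatorname{Var}(X\mid\eta^TX)$ is constant. Cook and Li (2002, 2004) showed that, for fixed $p$, further directions can be found by iteration under the linearity condition alone.

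It is natural to ask whether the limitation of linear smoothers belongs to the method or to the problem. We show that the answer changes at $n=p$. Below this point the limitation belongs to the problem. A regression with many indices then cannot be told from one in which the inverse regression curve is recorded in a few predictor directions of small variance. Above this point that explanation can be excluded, and iterated inverse regression can be carried out, although the covariance matrix still cannot be estimated consistently in operator norm.

The problem and the main theorem are stated in Section 2, where earlier work is also reviewed. Section 3 gives the smoother test, Section 4 the lower bound, and Section 5 the test for $n>p$. Section 6 treats binary responses and Section 7 is a discussion. Three lemmas are proved in the Appendix.

## 2. Background: What Can Be Established About Dimension

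Let $\mu=E(X)$ and let $\Sigma=\operatorname{Cov}(X)$ be nonsingular. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L_r$ norm. The $j$th largest eigenvalue is $\lambda_j$, and TV is total variation distance.

Normalize $\eta$ by $\eta^T\Sigma\eta=I$. The *linearity condition* says that $E(X\mid\eta^TX)$ is affine in $\eta^TX$. Together with (1), it gives

$$E(X-\mu\mid\eta^TX,Y)=\Sigma\eta\eta^T(X-\mu). \tag{2}$$

The null hypothesis $\mathcal N_k(K)$, $K\ge1$, consists of the laws that satisfy (1) and the linearity condition for some $\eta$ with at most $k$ columns, and for which

$$\|a^T(X-\mu)\|_r\le K\sqrt r\,(a^T\Sigma a)^{1/2},\qquad a\in\mathbb R^p,\ r\ge2. \tag{3}$$

This class is invariant under nonsingular affine maps of $X$.

A *link* $\pi$ is a law of $(u,Y)\in\mathbb R^d\times\mathbb R$ with $u\sim N_d(0,I)$. It is *regular* if $Y$ is not constant and $u$ has a conditional density given $Y$. This covers every nonconstant discrete response, and every model $Y=f(u)+\varepsilon$ in which $\varepsilon$ is independent of $u$ and has a density.

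Our alternatives are the regressions in which $X=\mu+\Sigma^{1/2}Z$ with $Z\sim N_p(0,I)$, and $Y$ depends on $X$ through $u=\Theta^TZ$ according to $\pi$. Here $\Theta$ is $p\times d$ with orthonormal columns. The link stays fixed as $p$ grows. Such a law belongs to $\mathcal N_d(1)$.

Let $P_S$ be the projection on $S\subset\mathbb R^d$ and let $Q_S=I-P_S$. Put $S_0=\{0\}$, and let $S_{j+1}$ be the smallest subspace that contains $S_j$ and almost surely contains $E(u\mid P_{S_j}u,Y)$. The sequence stops at a subspace $S_*$. Define

$$d_1=\dim S_1=\dim S_{E(X|Y)},\qquad d_*=\dim S_*.$$

Call $S$ *stable* if $E(Q_Su\mid P_Su,Y)=0$. By the tower property, $S_*$ is the smallest stable subspace. The central subspace of the link is stable, so $d_*$ lies between $d_1$ and the structural dimension.

For $L\ge1$, let $\mathcal C_L$ be the set of $(\Sigma,\Theta)$ with $\|\Sigma\|\le L$ and $\Theta^T\Sigma\Theta\succeq L^{-1}I$. The second condition keeps the loadings $\operatorname{Cov}(X,u)$ from vanishing. For $n$ independent observations, the minimax power is

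$$\Pi_{n,p}=\sup_\phi\ \inf_{(\Sigma,\Theta)\in\mathcal C_L}E_{\pi,\Sigma,\Theta}\,\phi,$$

where $\phi$ ranges over all tests of level $\alpha\in(0,1)$ on $\mathcal N_k(K)$.

**Theorem 1.** *Fix a regular link $\pi$, $k\ge1$ and $L\ge1$. There is $K_0=K_0(\pi,k)$ such that the following hold for every fixed $K\ge K_0$.*

(a) *If $k<d_1$ and $n/\sqrt p\to\infty$, then $\Pi_{n,p}\to1$. A test based on a linear smoother attains this.*

(b) *If $k\ge d_1$ and $n<p-d-k$, then $\Pi_{n,p}=\alpha$.*

(c) *If $k<d_*$, $p\to\infty$ and $\liminf n/p>1$, then $\Pi_{n,p}\to1$.*

Thus, for $\sqrt p\ll n<p-d-k$, the smoother test is consistent whenever any test has nontrivial minimax power. For $d_1\le k<d_*$, the minimax power jumps from $\alpha$ to one at $n/p=1$. The three parts follow from Theorems 2, 3 and 4.

Several lines of work are related. For $k=0$ and normal predictors, Lin, Zhao and Liu (2018) obtained the detection boundary in single-index models. The sequence $S_j$ is a nonparametric form of the iteration of Cook and Li (2002). It also appears in the study of efficient learning of multi-index models with standard normal predictors (Troiani et al. (2024), Damian, Lee and Bruna (2025)).

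Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unrestricted covariance can conceal a linear signal when $n$ is small relative to $p$. We use concealment in the opposite role, to build a null law that imitates a visible nonlinear signal. Storing a response in the trailing digits of a variable is an idea of Shah and Peters (2020). Replacing $\Sigma^{-1}$ by a polynomial, estimated with path statistics, is due to Kong and Valiant (2018). To our knowledge, neither the lower bound for $k\ge1$ nor the matching test has been obtained before.

## 3. A Test Based on Linear Smoothers

### 3.1. Differences and tree moments

To remove the mean, combine two independent observations into $((X-X')/\sqrt2,Y)$. This *differenced observation* has predictor mean zero and covariance $\Sigma$. It satisfies (2) with the same $\eta$, and (3) with $\sqrt2K$. Our tests use only these properties of the null.

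Differencing turns a normal alternative into another one, with the same $(\Sigma,\Theta)$ and a new link. Clearly $d_1$ is unchanged. So is $d_*$, because for bounded $g$ and $t\in S$,

$$E\big[g(Y)e^{it^T(u-u')}Q_S(u-u')\big]=e^{-|t|^2/2}E\big[g(Y)e^{it^Tu}Q_Su\big],$$

so the two links have the same stable subspaces. In Sections 3 and 5 we write $(X,Y)$ for a differenced observation.

Fix functions $g_1\equiv1,g_2,g_3,\dots$ bounded by one, such that no nonzero finite signed measure integrates all of them to zero. Slice indicators with rational endpoints will do, as will continuous kernel weights with rational centers and bandwidths.

Take a tree in which each vertex $w$ carries one of these functions, $g_w$, and an independent copy $(X_w,Y_w)$. Its *tree moment* is the expectation of

$$h=\prod_w g_w(Y_w)\prod_{\text{edges }ww'}X_w^TX_{w'}. \tag{4}$$

We estimate it without bias by averaging $h$ over all assignments of distinct observations to the vertices.

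**Lemma 1.** *Suppose $\|a^TX\|_r\le A\sqrt r\,|a|$ for all $a$ and $r\ge2$. For a tree with $v$ vertices and $N\ge2v$ observations, the estimate has variance at most $C(v,A)\sum_{j=1}^v p^{j-1}/N^j$.*

### 3.2. The test

Take $N=\lfloor n/2\rfloor$ differenced observations and let $g=(g_1,\dots,g_q)^T$, with $q>k$. Define

$$\hat G=\frac1{N(N-1)}\sum_{i\ne j}g(Y_i)g(Y_j)^T\,X_i^TX_j,\qquad \hat\omega^2=\frac1{\lfloor N/2\rfloor}\sum_{i\le N/2}(X_{2i-1}^TX_{2i})^2.$$

Up to scale, $\hat G$ is the Gram matrix of the $q$ smoothed vectors $\sum_i g_l(Y_i)X_i$, with the terms $i=j$ removed as in Chen and Qin (2010). We reject when

$$\lambda_{k+1}(\hat G)>q^2\hat\omega/(N-1).$$

**Theorem 2.** *The size of this test on $\mathcal N_k(K)$ is at most $4/q^2+CK^8/N$, where $C$ is an absolute constant. If $d_1>k$, $q\to\infty$ and $q^2\sqrt p/n\to0$, its power tends to one uniformly on $\mathcal C_L$.*

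**Proof.** Under (2), the vectors $E[g_l(Y)X]$ lie in a space of dimension at most $k$. Hence there is a $q\times(q-k)$ matrix $J$ with orthonormal columns and $E[J^Tg(Y)X^T]=0$. By the Courant–Fischer theorem, $\lambda_{k+1}(\hat G)\le\|J^T\hat GJ\|_F$. Terms of $J^T\hat GJ$ that belong to different unordered pairs are orthogonal, so

$$E\|J^T\hat GJ\|_F^2\le\frac{2q^2\operatorname{tr}\Sigma^2}{N(N-1)}.$$

Next, $E(X_1^TX_2)^2=\operatorname{tr}\Sigma^2$. Applying (3) to $X_2$, and then to the principal components of $X_1$, gives $E(X_1^TX_2)^4\le CK^8(\operatorname{tr}\Sigma^2)^2$. Thus $P(\hat\omega^2<\frac12\operatorname{tr}\Sigma^2)\le CK^8/N$. Markov's inequality now gives the bound on the size.

Under an alternative, $E\hat G_{ll'}=a_l^T\Theta^T\Sigma\Theta a_{l'}$ with $a_l=E[g_l(Y)u]$. For some fixed $q_0$, the vectors $a_1,\dots,a_{q_0}$ span $S_1$. The leading $q_0\times q_0$ block of $E\hat G$ then has its $(k+1)$th eigenvalue bounded away from zero on $\mathcal C_L$. By Lemma 1 this block is estimated consistently. By interlacing, $\lambda_{k+1}(\hat G)$ stays away from zero in probability. The threshold is $O_P(q^2\sqrt p/n)$, which tends to zero. ∎

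## 4. Fewer Observations Than Predictors

**Theorem 3.** *Let $\pi$ be regular and $k\ge\max(d_1,1)$. There is $K_0(\pi,k)$ such that, for $K\ge K_0$, tests $\phi$ of level $\alpha$ on $\mathcal N_k(K)$ have the following properties.*

(a) *If $n<p-d-k$, then $\inf_{\mathcal C_1}E_{\pi,\Sigma,\Theta}\,\phi\le\alpha$.*

(b) *If $p\to\infty$ and $\limsup n/p\le c<1$, then along every sequence $(\Sigma,\Theta)$,*

$$\limsup E_{\pi,\Sigma,\Theta}\,\phi\le\Phi\Big(\Phi^{-1}(\alpha)+k\sqrt{-\tfrac12\log(1-c)}\Big). \tag{5}$$

*Both statements remain true if the level is required only at null laws for which $\eta$ spans the central subspace.*

Part (b) holds even when the test is designed for one completely specified alternative, such as one with $\Sigma=I$. In particular, no power is available at any of these alternatives when $n=o(p)$.

The proof uses a $k$-vector that determines the response and on which $u$ has a linear regression.

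**Lemma 2.** *Let $\pi$ be regular and $k\ge\max(d_1,1)$. There are constants $C$ and $\lambda\in(0,1]$, a matrix $B$ and a number $y_1$ with the following property. For all small $\delta>0$ there are a centered vector $(u_\delta,T_\delta)\in\mathbb R^{d+k}$ and a response $Y_\delta=h_\delta(T_\delta)$ such that:*

(i) *$E(u_\delta\mid T_\delta)=BT_\delta$;*

(ii) *as $\delta\to0$, the law of $(u_\delta,Y_\delta)$ tends to $\pi$ in total variation and $\operatorname{Cov}(u_\delta)\to I$;*

(iii) *the covariance matrix of $(u_\delta,T_\delta)$ is at least $\lambda I$, and $\big\||(u_\delta,T_\delta)|\big\|_r\le C\sqrt r$ for $r\ge2$;*

(iv) *the law of $(u_\delta,T_\delta)$ charges every set of positive Lebesgue measure, and $\{h_\delta\ne y_1\}$ is bounded and has positive Lebesgue measure.*

Let $W_n(j)$ denote the $n\times n$ Wishart law with $j$ degrees of freedom and identity scale. We use its density and its Bartlett decomposition (Muirhead (1982, Section 3.2)).

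**Lemma 3.** *If $W\sim W_n(j)$, $j>n$, and $V$ is a fixed matrix with $n$ rows, then*

$$\mathrm{TV}(W+VV^T,W)\le C\|V\|_F^2/\sqrt{j-n}.$$

**Proof.** Total variation is translation invariant. By the triangle inequality it is enough to treat one column $v$, and by rotation we may take $v=|v|e_n$. The Schur complement of the leading $(n-1)\times(n-1)$ block of $W$ is $\chi^2_{j-n+1}$. It is independent of all entries other than $W_{nn}$. Adding $vv^T$ shifts this variable by $|v|^2$ and changes nothing else. Its density is unimodal and bounded by $C/\sqrt{j-n}$, which gives the result. ∎

**Proof of Theorem 3.** Put $\nu=p-d$. Let $O$ be a $\nu\times k$ matrix with orthonormal columns, let $s\ge1$, and let $\xi\sim N_\nu(0,I)$ be independent of the variables in Lemma 2. Let $Q_O$ be the law of

$$X=\big(u_\delta,\ s^{-1}OT_\delta+(I-OO^T)\xi\big),\qquad Y=Y_\delta. \tag{6}$$

*The law $Q_O$ is null.* With $\eta^T=(0,\,sO^T)$ we have $\eta^TX=T_\delta$. So $Y$ is a function of $\eta^TX$, and (1) holds. Also $E(X\mid T_\delta)=(BT_\delta,s^{-1}OT_\delta)$ is linear. The vector $X$ is a nonsingular linear image of $(u_\delta,T_\delta)$ and an independent standard normal vector. By (iii), it satisfies (3) with a constant $K_0$ that depends only on $\pi$ and $k$.

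To identify the central subspace, suppose that $Y\perp\!\!\!\perp X\mid\zeta^TX$. Then $Y$ is almost surely a function of $\zeta^TX$. By (iv), $h_\delta(\eta^Tx)$ is a function of $\zeta^Tx$ for Lebesgue almost every $x$. For $a$ with $\zeta^Ta=0$, the set $\{h_\delta\ne y_1\}$ is therefore invariant, up to null sets, under translation by $\eta^Ta$. It is bounded and not null, so $\eta^Ta=0$. Hence $\eta$ spans the central subspace.

*The mixture over $O$.* Let $\mathbb Q$ be the average of $Q_O^n$ over uniformly distributed $O$. Let $\Xi$ be the $n\times\nu$ matrix of the last $\nu$ predictors, and let $\mathbf T$ have rows $T_{\delta i}^T$. Given the pairs $(u_{\delta i},T_{\delta i})$, the law of $\Xi$ is invariant under right multiplication by orthogonal matrices. It is therefore determined by the law of

$$\Xi\Xi^T=s^{-2}\mathbf T\mathbf T^T+W,$$

where $W\sim W_n(\nu-k)$ is independent of these pairs.

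For $j>n$, define a law $\mathbb P_j$ for the sample as follows. The $(u_i,Y_i)$ are independent with law $\pi$. The matrix $\Xi$ is independent of them, is right orthogonally invariant, and has $\Xi\Xi^T\sim W_n(j)$. Lemma 3, applied conditionally, gives

$$\mathrm{TV}(\mathbb Q,\mathbb P_{\nu-k})\le n\,\mathrm{TV}\big(\mathcal L(u_\delta,Y_\delta),\pi\big)+\frac{Cn}{s^2\sqrt{\nu-k-n}}. \tag{7}$$

Since $E_{\mathbb Q}\phi\le\alpha$, letting $\delta\to0$ and $s\to\infty$ yields

$$E_{\mathbb P_{\nu-k}}\phi\le\alpha. \tag{8}$$

*Part* (a). In (6), replace $(u_\delta,Y_\delta)$ by $(u,Y)\sim\pi$, and $T_\delta$ by an independent standard normal vector. The result is a normal alternative with

$$\Sigma=\operatorname{diag}\big(I_d,\ I-(1-s^{-2})OO^T\big),\qquad \Theta=(I_d,0)^T.$$

It belongs to $\mathcal C_1$. Its mixture over $O$ satisfies (7) without the first term. As $s\to\infty$, the average power over $O$ thus tends to the left side of (8).

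*Part* (b). By affine invariance of the null, we may take $\Sigma=I$ and $\Theta=(I_d,0)^T$. The sample then has law $\mathbb P_\nu$. Extra observations can be ignored, so we may assume $n/p\to c>0$. The case $c=0$ follows by letting $c\downarrow0$.

The likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_{\nu-k}$ is proportional to $\det(\Xi\Xi^T)^{k/2}$. Under $\mathbb P_j$, the log determinant is a sum of independent variables $\log\chi^2_{j-i+1}$, $1\le i\le n$. The variable $\log\chi_l^2$ has variance $2/l+O(l^{-2})$ and fourth central moment $O(l^{-2})$. Its mean increases by $k/l+O(l^{-2})$ when $l$ increases by $k$.

Put $\ell=-\log(1-c)$. By Lyapunov's theorem, the centered log determinant is asymptotically $N(0,2\ell)$ under both laws, and the difference of the means tends to $k\ell$. The Neyman–Pearson lemma and (8) give (5). ∎

The right side of (5) is the power available for detecting $k$ nearly degenerate directions in $X$. Envelopes of this type arise in tests of sphericity (Onatski, Moreira and Hallin (2013)).

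## 5. More Observations Than Predictors

### 5.1. Iterated inverse regression without an inverse

Let $Z=\Sigma^{-1/2}X$ and let $R$ be a symmetric matrix. Consider a labeled rooted tree $\tau$ whose root carries $g_l$ and has subtrees $\tau_1,\dots,\tau_r$, with $r\ge0$. Define recursively

$$b^R_\tau=E\Big[g_l(Y)\prod_{j=1}^r(Z^TRb^R_{\tau_j})\,Z\Big].$$

Let $\mathcal T_m$ be the set of rooted trees with at most $m$ vertices and labels among $g_1,\dots,g_m$. Put

$$\Gamma_m^R=\big((b^R_\tau)^TRb^R_\sigma\big)_{\tau,\sigma\in\mathcal T_m}.$$

We omit the superscript when $R=I$. The matrix $\Gamma_m$ is unchanged by nonsingular linear maps of $X$.

**Lemma 4.** (a) *Under* (2), *every $b_\tau$ lies in the column space of $\Sigma^{1/2}\eta$.*

(b) *Under a normal alternative, $\Gamma_m$ depends only on the link. If $d_*>k$, then $\lambda_{k+1}(\Gamma_m)\ge1/m$ for all large $m$.*

(c) *Under* (3), *if $\|R\|\le2$, then*

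$$\|\Gamma^R_m-\Gamma_m\|\le C(K,m)\min\Big\{\max_{\tau\in\mathcal T_m}|(R-I)b_\tau|,\ \max_{\tau\in\mathcal T_m}|(R-I)b^R_\tau|\Big\}.$$

Suppose that $R=\Sigma P(\Sigma)$ for a known polynomial $P$. Join the roots of $\tau$ and $\sigma$ by an edge. The $(\tau,\sigma)$ entry of $\Gamma_m^R$ is the expectation of (4) for this tree, with each edge factor replaced by $X_w^TP(\Sigma)X_{w'}$.

A factor $X_w^T\Sigma^jX_{w'}$ arises by inserting $j$ vertices labeled $g_1\equiv1$ in the edge and integrating them out. So each entry is a known linear combination of finitely many tree moments. Suppose that $\|\Sigma\|$ is bounded and that the sample size is at least a fixed multiple of $p$. Lemma 1 then provides an unbiased estimate $\hat\Gamma^R_m$ whose entries have variance $O(1/p)$.

### 5.2. The test

**Theorem 4.** *Fix $k$, $K$ and $\epsilon>0$, and let $p\to\infty$ with $n\ge(1+6\epsilon)p$. There are tests whose size on $\mathcal N_k(K)$ tends to zero and whose power tends to one for every link with $d_*>k$. The convergence of the power is uniform over all nonsingular $\Sigma$ and all $\Theta$.*

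**Proof.** Split the sample into three parts. The first has $\lceil(1+\epsilon)p\rceil+1$ original observations. The other two each have $\lceil\epsilon p\rceil$ differenced observations. Fix $m>k$, and define a test $\phi^{(m)}$ as follows, with constants $M$ and $D$ to be chosen.

1. Compute the sample covariance $\hat\Sigma$ of the first part, and accept if it is singular. Otherwise multiply the remaining predictors by $\hat\Sigma^{-1/2}$. Given the first part, their covariance is $\Omega=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$.
2. Accept if the sample second moment matrix of the second part has norm greater than $M/2$.
3. From the third part, compute $\hat\Gamma_m^R$ for $R=I-(I-\Omega/M)^D$. Reject if $\lambda_{k+1}(\hat\Gamma^R_m)>1/(2m)$.

The matrix $R$ is $\Omega$ times a known polynomial in $\Omega$, so Step 3 does not require knowledge of $\Omega$.

The singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). We can therefore choose $M=M(\epsilon)$ so that, under normal alternatives, $\|\Omega\|\le M$ and Step 2 is passed with probability tending to one. This probability does not depend on $\Sigma$ or $\Theta$.

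Under the null, suppose that $\|\Omega\|>M$. To pass Step 2, the sample second moment along the top eigenvector of $\Omega$ must be less than half its expectation. By (3) and Chebyshev's inequality, this has conditional probability $O(1/p)$, uniformly.

Now consider either a null law or a normal alternative. The transformed predictors satisfy (2) with $\Omega$ and $\zeta=\hat\Sigma^{1/2}\eta$ in place of $\Sigma$ and $\eta$. The key observation is that

$$\zeta^T\zeta=\eta^T\hat\Sigma\eta$$

is the sample covariance of a standardized vector of fixed dimension. So $\|\zeta\|^2\le2$ with probability $1-O(1/p)$, by (3), however badly $\hat\Sigma$ behaves in other directions.

Condition on a first part for which $\|\zeta\|^2\le2$ and $\|\Omega\|\le M$. Then $0\preceq R\preceq I$. By Lemma 4(a), $b_\tau=\Omega^{1/2}\zeta a$ for some $a$, and $|a|=|b_\tau|\le C(K,m)$ by Hölder's inequality. Hence

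$$|(I-R)b_\tau|^2\le2|a|^2\max_{0\le x\le M}x(1-x/M)^{2D}\le|a|^2M/D.$$

By Lemma 4(c), we can fix $D=D(K,m,M)$ so that $\|\Gamma^R_m-\Gamma_m\|\le1/(4m)$. By Section 5.1, $\|\hat\Gamma^R_m-\Gamma^R_m\|\le1/(8m)$ with probability $1-O(1/p)$.

Under the null, $\Gamma_m$ has rank at most $k$, so the size $\alpha_m(p)$ of $\phi^{(m)}$ tends to zero. Under an alternative with $\lambda_{k+1}(\Gamma_m)\ge1/m$, the power tends to one.

Finally, choose $m_p\to\infty$ so slowly that $\sum_{k<m\le m_p}\alpha_m(p)\to0$, and use $\max_{k<m\le m_p}\phi^{(m)}$. Lemma 4(b) shows that this test is consistent for every link with $d_*>k$. ∎

### 5.3. How small must the variances be?

The null laws in (6) have small eigenvalues. When $n$ is proportional to $p$, the order needed can be determined. Let $\mathcal N_k(K,\kappa)$ be the part of $\mathcal N_k(K)$ on which $\kappa^{-1}I\preceq\Sigma\preceq2I$.

**Theorem 5.** *Let $\pi$ be regular, $\max(d_1,1)\le k<d_*$, $K\ge K_0$ and $n/p\to c\in(0,1)$. Consider alternatives with $\Sigma=I$, and the null hypothesis $\mathcal N_k(K,\kappa)$ with $\kappa\ge1$.*

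(a) *If $\kappa/\sqrt p\to\infty$, every sequence of level $\alpha$ tests satisfies* (5).

(b) *If $\kappa/\sqrt p\to0$, there are tests with size tending to zero and power tending to one, uniformly in $\Theta$.*

**Proof.** For (a), take $s^2=\lambda\kappa$ in (6). By Lemma 2(ii) and (iii), $Q_O\in\mathcal N_k(K,\kappa)$ for large $p$ and small $\delta$. The last term in (7) is $O(\sqrt p/\kappa)$, so (8) holds up to $o(1)$. The reduction to $\Theta=(I_d,0)^T$ is now a rotation, which preserves this null class. The rest of the proof of Theorem 3(b) applies.

For (b), fix $m$ as in Lemma 4(b) and take $R=\Sigma$. The vectors $c_\tau=\Sigma^{1/2}b^R_\tau$ satisfy $c_\tau=E[g_l(Y)\prod_j(X^Tc_{\tau_j})X]$. Consequently

$$\Delta=\sum_{\tau\in\mathcal T_m}|(\Sigma-I)c_\tau|^2$$

is a linear combination of tree moments. It has an estimate $\hat\Delta$ with error $O_P(p^{-1/2})$, uniformly over both hypotheses.

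Put $t=(\kappa\sqrt p)^{-1/2}$, so that $t\sqrt p\to\infty$ and $\kappa t\to0$. Reject if $\hat\Delta\le t$ and $\lambda_{k+1}(\hat\Gamma^R_m)>1/(2m)$. Under the alternative, $\Delta=0$ and $R=I$, so the power tends to one.

Under a null law with $\Delta>2t$, the first condition fails with probability tending to one. Under a null law with $\Delta\le2t$,

$$|(R-I)b^R_\tau|^2=|\Sigma^{-1/2}(\Sigma-I)c_\tau|^2\le2\kappa t\to0.$$

By Lemma 4(a) and (c), the second condition then fails with probability tending to one. ∎

## 6. Application: Binary Responses

A binary response has $d_1\le1$. By Theorem 1(b), the single-index hypothesis cannot be refuted in the minimax sense when $n<p-d-1$, whatever the link. The null laws in the proof also have binary responses.

The loss can be arbitrarily large. Let $Y\in\{-1,1\}$, $u_0=1$ and

$$E(Y\mid u)=\frac1d\sum_{j=1}^d\operatorname{sign}(u_{j-1}u_j). \tag{9}$$

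With the convention $e_0=e_{d+1}=0$,

$$E(Yu)=\frac1d\sqrt{\frac2\pi}\,e_1,\qquad E(Yu_ju)=\frac2{\pi d}(e_{j-1}+e_{j+1}),\quad 1\le j\le d.$$

Thus $d_1=1$, and a stable subspace contains $e_1,e_2,\dots$ in turn. So $d_*=d$. No more than one dimension can be established below $n=p-d-1$, and all $d$ can be established when $\liminf n/p>1$.

For $k=1$ and $\alpha=0.05$, the bound (5) is about $0.15$ at $n/p=0.5$ and about $0.28$ at $n/p=0.9$.

It matters that the null allows a nonconstant conditional variance. Suppose it also required that $\operatorname{Var}(X\mid\eta^TX)$ be constant and that $\|\Sigma\|\le2$. For a binary response and differenced data, put $a=E(YX)$ and $H=\operatorname{Cov}(Y,XX^T)$. Then $a$ and $Ha$ both lie in the column space of $\Sigma\eta$, so their Gram determinant vanishes when $k=1$.

This determinant is a polynomial in tree moments with at most four vertices. Under (9), with $d\ge2$ and $\Sigma=I$, it is a positive constant. By Lemma 1, $n\gg p^{3/4}$ observations would then suffice to reject the single-index hypothesis.

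## 7. Discussion

Under the linearity condition and an unknown covariance, the bound $\dim S_{E(X|Y)}$ supplied by linear smoothers cannot be improved with fewer observations than predictors, in the sense of Theorem 1. It can be improved, whenever $d_*>d_1$, as soon as $n/p$ exceeds one.

The results have limits. Power is computed at normal alternatives, although validity does not require normality. The least favorable null laws have steep or rough links, and a smoothness restriction on the null would define a different problem. We have not determined the minimax power for $p-d-k\le n\le(1+o(1))p$. For $n>p$, we make no claim about directions outside $S_*$. The test of Section 5 identifies the threshold, but its constants are large, and a practical version remains to be found.

## Appendix

**Proof of Lemma 1.** For a nonempty set $I$ of vertices, let $h_I$ be the conditional expectation of (4) given the observations in $I$. Root the tree at a vertex $w_0\in I$.

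For every other vertex $w$, with children $w_1,\dots,w_r$, define a vector $\xi_w$ recursively. If $w\in I$, put

$$\xi_w=g_w(Y_w)\prod_j(X_w^T\xi_{w_j})\,X_w.$$

If $w\notin I$, take the expectation of this expression over $(X_w,Y_w)$. Then $h_I=g_{w_0}(Y_{w_0})\prod_jX_{w_0}^T\xi_{w_j}$, where the product is over the children of the root.

For $w\notin I$, Hölder's inequality gives $|\xi_w|\le C\prod_j|\xi_{w_j}|$. For $w\in I$, applying it to each coordinate gives

$$E\big(|\xi_w|^2\mid\xi_{w_1},\dots,\xi_{w_r}\big)\le Cp\prod_j|\xi_{w_j}|^2.$$

At the root the same bound holds without the factor $p$. Vectors belonging to different children are independent, so $Eh_I^2\le Cp^{|I|-1}$.

Two terms of the average that share no observation are independent. If they share $j\ge1$ observations, condition on these and use the Cauchy–Schwarz inequality. The covariance is then at most $Cp^{j-1}$ in absolute value. The proportion of such pairs of terms is at most $CN^{-j}$. Summing over $j$ completes the proof. ∎

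**Proof of Lemma 2.** Write $E(u\mid Y)=BT^0$ with $T^0=(f(Y),V)\in\mathbb R^k$. Here $f(Y)$ consists of $d_1$ standardized linear coordinates of $E(u\mid Y)$. The vector $V\sim N_{k-d_1}(0,I)$ is independent of $(u,Y)$, and the last $k-d_1$ columns of $B$ are zero.

By Jensen's inequality, $\big\||(u,T^0)|\big\|_r\le C\sqrt r$. The residual $u-BT^0$ is uncorrelated with $T^0$. Its covariance $E\operatorname{Var}(u\mid Y)$ is nonsingular because the link is regular. Hence $(u,T^0)$ has a nonsingular covariance matrix.

Let $F$ be the distribution function of $Y$. Using independent randomization, construct a uniform variable $\iota$ on $(0,1)$ with $Y=F^{-1}(\iota)$. Replace the first coordinate $T^0_1$ of $T^0$ by

$$\delta\lfloor T_1^0/\delta\rfloor+\delta\iota-\mu_\delta,$$

where $\mu_\delta$ makes the mean zero. Call the resulting vector $T$. Then $|T-T^0|\le2\delta$ and $Y=h(T)$, where

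$$h(t)=F^{-1}\big(\operatorname{frac}\{(t_1+\mu_\delta)/\delta\}\big)$$

and frac denotes the fractional part.

Put $u'=u+B(T-T^0)$. Since $E(u\mid Y,V,\iota)=BT^0$ and $T$ is a function of $(Y,V,\iota)$, we have $E(u'\mid T)=BT$. Given $(Y,V,\iota)$, the vector $u'$ is a translate of $u$ by $O(\delta)$. Translation of a density is continuous in $L_1$. By dominated convergence, the law of $(u',Y)$ tends to $\pi$ in total variation.

Let $(u_\delta,T_\delta)$ equal $(u',T)$ with probability $1-\delta$. With probability $\delta$, draw instead $T_\delta\sim N_k(0,I)$ and then $u_\delta\sim N_d(BT_\delta,I)$. Fix a value $y_1$ of $F^{-1}$. Set $h_\delta(t)=h(t)$ for $|t|\le1/\delta$, and $h_\delta(t)=y_1$ otherwise.

Both components of the mixture are centered and satisfy (i). The last two modifications act with probability tending to zero. The covariance matrix of $(u_\delta,T_\delta)$ tends to that of $(u,T^0)$, and the moment bound is uniform in $\delta$. This proves (ii) and (iii). The normal component gives the first part of (iv). The second part holds because $F^{-1}$ is not almost everywhere constant. ∎

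**Proof of Lemma 4.** (a) Let $P$ be the projection on the column space of $\Sigma^{1/2}\eta$. Equation (2) says that $E\{(I-P)Z\mid PZ,Y\}=0$. If every $b_{\tau_j}$ lies in the range of $P$, the scalar factor in the definition of $b_\tau$ is a function of $(PZ,Y)$. So $(I-P)b_\tau=0$, and induction applies.

(b) By (a) and induction, $b_\tau=\Theta\bar b_\tau$, where $\bar b_\tau$ is defined from the link with $u$ in place of $Z$. So $\Gamma_m$ depends only on the link.

Let $S$ be the span of all the $\bar b_\tau$. By multilinearity,

$$E[g_l(Y)\psi(P_Su)Q_Su]=0$$

for every $l$ and every polynomial $\psi$. Polynomials are dense in $L_2$ of a normal law, so the identity extends to bounded $\psi$. By the choice of the $g_l$, it extends to all bounded functions of $Y$. Thus $S$ is stable and $\dim S\ge d_*>k$.

The matrices $\Gamma_m$ are nested Gram matrices. Hence $\lambda_{k+1}(\Gamma_m)$ is nondecreasing and eventually positive, and so it eventually exceeds $1/m$.

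(c) By (3) and Hölder's inequality, the multilinear map

$$(a_1,\dots,a_r)\mapsto E\Big[g_l(Y)\prod_j(a_j^TZ)\,Z\Big]$$

has norm at most $C(K,m)$ for $r<m$. By induction, all $b_\tau$ and $b^R_\tau$ with $\tau\in\mathcal T_m$ are bounded by such a constant, and

$$|b^R_\tau-b_\tau|\le C\max_j|Rb^R_{\tau_j}-b_{\tau_j}|.$$

The left side is zero for a tree with one vertex. Moreover,

$$Rb^R_\tau-b_\tau=R(b^R_\tau-b_\tau)+(R-I)b_\tau=(b^R_\tau-b_\tau)+(R-I)b^R_\tau.$$

Using either expression, induction bounds both $|b^R_\tau-b_\tau|$ and $|Rb^R_\tau-b_\tau|$ by a constant times the corresponding maximum in the statement. The bound on $\Gamma_m^R-\Gamma_m$ follows entry by entry. ∎
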